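# Necessary and sufficient conditions for the Schwarz expansion in generalized linear models with dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the stochastic expansion of the marginal quasi-likelihood of a possibly misspecified generalized linear model holds for all stationary ergodic observations with a given marginal law. It holds almost surely if and only if the regressors have a second moment on some cone around the hyperplane orthogonal to the optimal parameter. It holds in probability if and only if a weaker tail condition is satisfied, which allows infinite Fisher information. No mixing condition and no rate of convergence are assumed. When either condition is violated, the corresponding expansion fails for a generic process. For bounded scores we also find the exact mixing rate needed for consistency of the quasi-Bayesian information criterion.

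## 1. Introduction

Generalized linear models (GLMs, McCullagh and Nelder [14]) are often fitted to time series as though the responses were conditionally independent. Bayesian comparison of such models rests on the marginal quasi-likelihood. For data $Z_j=(X_j,Y_j)\in\mathbb R^p\times\mathbb R$ and a convex cumulant function $b$, put
$$
\mathbb H_n(\theta)=\sum_{j=1}^n\{Y_jX_j\cdot\theta-b(X_j\cdot\theta)\},\qquad J_n(\theta)=\sum_{j=1}^n b''(X_j\cdot\theta)X_jX_j^\top .
$$
Let $\hat\theta_n$ maximize $\mathbb H_n$ over $\Theta$, and let $\varpi$ be a prior density. Define $R_n$ by
$$
\log\int_\Theta e^{\mathbb H_n(\theta)}\varpi(\theta)\,d\theta=\mathbb H_n(\hat\theta_n)+\frac p2\log2\pi-\frac12\log\det J_n(\hat\theta_n)+\log\varpi(\hat\theta_n)+R_n. \tag{1.1}
$$

The statement $R_n\to0$ refines the expansion of Schwarz [19]. Eguchi [8, Theorem 3.2] proved that $R_n=o_p(1)$ for misspecified GLMs with dependent data, and derived from it the quasi-Bayesian information criterion (QBIC). His assumptions include exponential $\alpha$-mixing, at least three moments of $X_j$, a restriction on the conditional mean of $Y_j$, and a bound of order $\sqrt n$ on the drift of the score.

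In this paper the data are only assumed stationary and ergodic. We give conditions on the law of one observation that are necessary and sufficient for $R_n\to0$ throughout this class. There is one condition for almost sure convergence and one for convergence in probability. For logistic regression with multivariate Student regressors having $d$ degrees of freedom, [8] requires $d>3$. Our results give the following (Section 4).

| Degrees of freedom | Behavior of $R_n$ |
|---|---|
| $d>2$ | $R_n\to0$ almost surely for every ergodic process |
| $d=2$ | $R_n\to0$ in probability for every ergodic process, but $R_n$ is almost surely unbounded for a generic one |
| $1<d<2$ | $R_n$ is not even $O_p(1)$ for a generic process |

Many sufficient conditions for (1.1) are known; see Cavanaugh and Neath [3] and, for misspecified GLMs with independent data, Lv and Liu [13]. The closest general results for dependent data are the following two.

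- Eguchi and Masuda [9, Theorem 3.7] treat locally asymptotically quadratic models. They require a tight normalized score, a convergent normalized information matrix and control of third derivatives.
- Miller [15, Theorem 5] needs no condition on the score. He requires uniformly bounded third derivatives of $n^{-1}\mathbb H_n$ and a finite limiting Hessian.

Brunel [2] derives Bernstein–von Mises theorems from log-concavity. Kasprzak, Giordano and Broderick [11] and Katsevich and Katsevich [12] bound the error of Laplace approximations in terms of higher derivatives, the latter in growing dimension. Here $p$ is fixed. To our knowledge, no earlier work characterizes the marginal laws for which (1.1) is valid.

Our sufficiency proofs use convexity in the manner of Hjort and Pollard [10], and the self-concordance inequality of Bach [1]. Necessity is the harder part. We construct stationary processes with exactly the prescribed marginal law that steer $\hat\theta_n$ onto the hyperplane of one very large regressor, and then apply a category argument. Category arguments in ergodic theory are classical; see Parthasarathy [16] and del Junco and Rosenblatt [7].

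Section 2 gives the model and the assumptions. Section 3 states the results on the expansion and on model selection, and Section 4 contains examples. The theorems are proved in Section 5 and the auxiliary lemmas in Section 6.

## 2. Quasi-maximum likelihood estimation for ergodic data

### 2.1. Model setup

For $z=(x,y)$ write
$$
\ell(z,\theta)=y\,x\cdot\theta-b(x\cdot\theta),\qquad \psi(z,\theta)=\{y-b'(x\cdot\theta)\}x .
$$
The model need not contain the true conditional law of $Y_j$. We put $R_n=\infty$ if a term of (1.1) is undefined. The symbol $\preceq$ denotes the usual order of symmetric matrices.

**Assumption 2.1.** The set $\Theta\subset\mathbb R^p$ is open and contains $\theta_0$. The density $\varpi$ is bounded, and is continuous and positive at $\theta_0$.

**Assumption 2.2.** We have $b\in C^4(\mathbb R)$, $b''>0$ and $|b'''|\le\kappa b''$ for some $\kappa$. For some $T>0$, the function $b''$ is monotone on $(-\infty,-T]$ and on $[T,\infty)$.

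Assumption 2.2 holds for normal, binomial and Poisson regression.

### 2.2. The marginal law and the QMLE

Let $\nu$ be a probability measure on $\mathbb R^{p+1}$.

**Assumption 2.3.**

(i) For $\theta$ near $\theta_0$, the function $\ell(\cdot,\theta)-\ell(\cdot,\theta_0)$ is $\nu$-integrable, and its integral satisfies $\mathbb H_0(\theta)\le0$.

(ii) For every $v\ne0$, we have $\nu\{v\cdot\psi(z,\theta_0)\ne0\}>0$.

Part (i) says that $\theta_0$ is the optimal parameter. Part (ii) says that the score is nondegenerate. For logistic regression with binary responses it only means that the regressors are not collinear.

Let $\mathcal P(\nu)$ be the set of laws of stationary sequences $(Z_j)_{j\ge1}$ with $Z_1\sim\nu$, endowed with the weak topology. It is tight and closed, hence compact and metrizable. Let $\mathcal E(\nu)$ be the subset of ergodic laws. A property holds for a *generic* process if it holds on a dense $G_\delta$ subset of $\mathcal P(\nu)$.

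Under these assumptions the quasi-maximum likelihood estimator (QMLE) $\hat\theta_n$ converges to $\theta_0$ almost surely for every $P\in\mathcal E(\nu)$ (Lemmas 5.2 and 5.3). Theorem 3.1 uses no rate for this convergence.

## 3. The quasi-Bayesian information criterion for ergodic data

### 3.1. Stochastic expansion

For $\delta>0$ and $M>0$ define
$$
\mathcal C_\delta=\{x:|x\cdot\theta_0|\le\delta|x|\},\qquad \Gamma_M=\int_{|x|\le M}b''(x\cdot\theta_0)\,xx^\top d\nu .
$$
The cone $\mathcal C_\delta$ consists of the regressors whose hyperplane $\{\theta:x\cdot\theta=0\}$ passes within distance $\delta$ of $\theta_0$. The matrix $\Gamma_M$ is positive definite for large $M$. For such $M$ put
$$
\tau(M,\delta)=\limsup_{t\to\infty}\;t\,\nu\{x\in\mathcal C_\delta,\ x^\top\Gamma_M^{-1}x>t\},\qquad \tau=\inf_{M,\delta}\tau(M,\delta)\in[0,\infty].
$$
Our two conditions are
$$
\textbf{(C1)}\quad \int_{x\in\mathcal C_\delta}|x|^2\,d\nu<\infty\ \text{ for some }\delta>0,\qquad\qquad \textbf{(C2)}\quad \tau=0 .
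$$
Condition (C1) implies (C2).

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold.*

*(a) $R_n\to0$ almost surely under every $P\in\mathcal E(\nu)$ if and only if (C1) holds.*

*(b) $R_n\to0$ in probability under every $P\in\mathcal E(\nu)$ if and only if (C2) holds.*

To describe the failure, let $\mathcal F$ be the class of convex $C^2$ functions $f$ on $\mathbb R^p$ that have a minimizer $u_f$ with positive definite Hessian. The error of Laplace's formula for $f\in\mathcal F$ is
$$
L(f)=\log\int e^{f(u_f)-f(u)}du+\frac12\log\det\nabla^2f(u_f)-\frac p2\log2\pi .
$$
Using the same notation in dimension one, put
$$
D_\eta(t)=b(\eta+t)-b(\eta)-b'(\eta)t,\qquad \gamma_b=\sup_{m\in\mathbb N,\ \eta\in\mathbb R}|L(mD_\eta)| .
$$

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 hold.*

*(a) If (C1) fails, then $\gamma_b>0$, and a generic process is ergodic and satisfies $\limsup_n|R_n|\ge\gamma_b$ almost surely.*

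*(b) If (C2) fails, then a generic process is ergodic and satisfies $\limsup_nP(|R_n|>\gamma)>0$ for every $\gamma<\gamma_b$. If $\tau=\infty$, this upper limit equals $1$.*

*For logistic regression, $\gamma_b=\infty$.*

Our proof of sufficiency also works without stationarity and without Assumption 2.2. Put
$$
W_s(x)=|x|^2\sup_{|\theta-\theta_0|\le s}b''(x\cdot\theta).
$$

**Proposition 3.3.** *Let $b$ be convex and $C^2$, let Assumption 2.1 hold, and let $(Z_j)$ be any sequence with the following properties.*

*(i) For each $\theta$ near $\theta_0$, $n^{-1}\{\mathbb H_n(\theta)-\mathbb H_n(\theta_0)\}$ converges in probability to a finite constant, which is negative if $\theta\ne\theta_0$.*

*(ii) The family $\{X_j\}$ is tight, and $\{W_s(X_j)\}$ is uniformly integrable for some $s>0$.*

*(iii) $P\{J_n(\theta_0)\succeq\lambda_0nI\}\to1$ for some $\lambda_0>0$.*

*Then $R_n=o_p(1)$.*

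**Remark 3.4.** Proposition 3.3 contains [8, Theorem 3.2]. Condition (i) is derived in [8, Section 2.2]. Conditions (ii) and (iii) follow from Assumptions 2.1 and 2.5 of that paper. □

### 3.2. Model selection consistency

Although the expansion needs no mixing, model selection needs a restriction on the dependence.

Consider finitely many candidate sets of regressors $S\subset\{1,\dots,p\}$, where $S=\emptyset$ means $\theta=0$. Suppose that each nonempty candidate satisfies Assumptions 2.1–2.3 and (C1), with optimal parameter $\theta_S$. Suppose also that $\ell(\cdot,\theta_S)$ is integrable, with integral $h_S$. Following [8], put
$$
\mathrm{QBIC}(S)=-2\mathbb H_{S,n}(\hat\theta_{S,n})+\log\det J_{S,n}(\hat\theta_{S,n}).
$$
We assume that there is an optimal model $S_0$ in the following sense. Every other candidate $S$ either has $h_S<h_{S_0}$, or is *overfitted*, meaning that $S\supsetneq S_0$ and $h_S=h_{S_0}$.

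Let $\psi_S$ be the score of model $S$ at $\theta_S$, and let $Q_S(u)=\inf\{t\ge0:\nu(|\psi_S|>t)\le u\}$. Put $\alpha(0)=1$ and, for $k\ge1$,
$$
\alpha(k)=\sup_j\ \sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Z_i,\,i\le j),\ B\in\sigma(Z_i,\,i\ge j+k)\}.
$$

**Theorem 3.5.**

*(a) Let $P\in\mathcal E(\nu)$, and suppose that for every overfitted $S$*
$$
\sum_{k=0}^n\int_0^{\alpha(k)}Q_S(u)^2\,du=o(\log n).
$$
*Then QBIC selects $S_0$ with probability tending to one. For bounded scores it suffices that $\sum_{k\le n}\alpha(k)=o(\log n)$.*

*(b) Let $a(k)\in(0,1]$ decrease to zero, and suppose that $\sum_{k\le n}a(k)$ is not $o(\log n)$. Then there are a bounded stationary ergodic process with $\alpha(k)\le a(k)$ for all $k\ge1$, and two nested Gaussian working models, for which QBIC is not consistent.*

For bounded scores, the exponential mixing of [8, Theorem 3.4] can therefore be replaced by $\alpha(k)=o(1/k)$, but not by $\alpha(k)=O(1/k)$.

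## 4. Examples

### 4.1. Normal and Poisson regression

Here $b''$ is constant or unbounded, so (C1) follows from Assumption 2.3 by Lemma 5.3(iii). The expansion holds almost surely for every stationary ergodic process, with no further moment condition.

### 4.2. Logistic regression with infinite information

Let $p=1$. Under $\nu$, let $x$ have the Student law with two degrees of freedom, and let $y$ be an independent fair coin. Then $\theta_0=0$ and $\Gamma_M\to\infty$. Since $\tau(M,\delta)$ is a constant multiple of $1/\Gamma_M$, condition (C2) holds.

Hence $R_n=o_p(1)$ for every $P\in\mathcal E(\nu)$, although $J_n(\hat\theta_n)/n\to\infty$ by (5.2) below. Twice the negative log marginal quasi-likelihood is within $O_p(1)$ of QBIC, while its distance from BIC diverges.

### 4.3. Logistic regression with rotation-invariant regressors

Let $p\ge2$, and let $X\ne0$ be rotation invariant with $E|X|<\infty$. Let $Y$ given $X$ follow the logistic model with parameter $\theta_0\ne0$. Then
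$$
\nu\{x\in\mathcal C_\delta,\ |x|>t\}=\sigma(\delta)P(|X|>t),\qquad 0<\sigma(\delta)\le C\delta .
$$
So (C1) is equivalent to $E|X|^2<\infty$. If $P(|X|>t)=O(t^{-2})$, then $\tau=0$, as one sees by letting $\delta\downarrow0$. Otherwise $\tau=\infty$. This gives the table in Section 1.

The bound on $\sigma$ also gives
$$
E\big[\,|X|^2e^{-|X\cdot\theta_0|/2}\ \big|\ |X|\,\big]\le C'|X| . \tag{4.1}
$$
Since $b''(t)\le e^{-|t|}$, the Fisher information is finite throughout this example. Thus finite information is neither necessary nor sufficient for the expansion.

The conditions of Theorem 3.1 are necessary for the class $\mathcal E(\nu)$, not for each process in it. A known rate of convergence can make up for heavier tails.

**Proposition 4.1.** *In this example, let Assumption 2.1 hold, let $P\in\mathcal E(\nu)$ and let $1/2\le H<1$. If $\hat\theta_n-\theta_0=O_p(n^{H-1})$ and $P(|X|>t)=o(t^{-2H})$, then $R_n=o_p(1)$. For independent observations both conditions hold with $H=1/2$.*

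The failure in the last row of the table is therefore caused by dependence.

## 5. Proofs

We use five lemmas, which are proved in Section 6. Write $L_n=L(-\mathbb H_n)$ whenever $-\mathbb H_n\in\mathcal F$.

**Lemma 5.1.** *The functional $L$ is invariant under addition of constants and under invertible affine changes of variable, and $L(|u|^2/2)=0$. If convex $C^2$ functions $f_k$ converge to $f\in\mathcal F$ in $C^2$ on compact sets, then $f_k\in\mathcal F$ for large $k$ and $L(f_k)\to L(f)$.*

**Lemma 5.2.** *Let $b$ be convex and $C^2$. Suppose that Assumption 2.1 and condition (i) of Proposition 3.3 hold. Then $\hat\theta_n\to\theta_0$ in probability, and $\hat\theta_n$ maximizes $\mathbb H_n$ over $\mathbb R^p$ with probability tending to one. Moreover, $R_n-L_n=o_p(1)$ on the event that $J_n(\hat\theta_n)$ is nonsingular. If the convergence in (i) is almost sure, so are the conclusions.*

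**Lemma 5.3.** *Under Assumptions 2.2 and 2.3 there is $r>0$ such that*
$$
G(z)=\sup_{|\theta-\theta_0|\le r}|\psi(z,\theta)|
$$
*is $\nu$-integrable. Also $\int\psi(\cdot,\theta_0)\,d\nu=0$, and $\mathbb H_0(\theta)<0$ for $\theta\ne\theta_0$ near $\theta_0$. Furthermore:*

*(i) For each $\delta>0$ there is $s>0$ with $\int_{x\notin\mathcal C_\delta}W_s\,d\nu<\infty$.*

*(ii) If (C1) holds, then $\int W_s\,d\nu<\infty$ for some $s>0$.*

*(iii) If (C1) fails, then $b''$ is bounded and not constant.*

**Lemma 5.4.** *Under Assumption 2.2, $\gamma_b>0$ unless $b''$ is constant. For $b(t)=\log(1+e^t)$ we have $\gamma_b=\infty$.*

**Lemma 5.5.** *Let Assumption 2.2 hold, and let $0<\gamma<|L(mD_\eta)|$. There is $K>0$, depending only on $b,m,\eta,\gamma$, with the following property.*

*Fix $M,C_1>0$ and a positive definite matrix $\Gamma$. Consider a sample made of $m$ copies of $(x,y)$ and $n-m$ points $(x_j,y_j)$ with $|x_j|\le M$. Suppose that some $\theta^*$ satisfies*
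$$
x\cdot\theta^*=\eta,\qquad |\nabla\mathbb H_n(\theta^*)|\le C_1,\qquad \frac n3\Gamma\preceq\sum_{j=1}^{n-m}b''(x_j\cdot\theta^*)x_jx_j^\top\preceq2n\Gamma,
$$
*and that $x^\top\Gamma^{-1}x\ge Kn$. Then $-\mathbb H_n\in\mathcal F$ and $|L_n|>\gamma$, provided $n$ exceeds a threshold that depends neither on the sample nor on $\theta^*$.*

### 5.1. Proof of Theorem 3.1

Necessity follows from Theorem 3.2, which is proved in Section 5.2. We prove sufficiency. Fix $P\in\mathcal E(\nu)$. By the ergodic theorem and Lemma 5.3, the almost sure form of Lemma 5.2 applies.

Put
$$
\omega_s(x)=|x|^2\sup_{|\theta-\theta_0|\le s}|b''(x\cdot\theta)-b''(x\cdot\theta_0)|\le W_s(x).
$$
If some $W_s$ is integrable over $\{x\in A\}$, the ergodic theorem and dominated convergence give
$$
\lim_{s\downarrow0}\ \limsup_{n\to\infty}\frac1n\sum_{j\le n}1_A(X_j)\,\omega_s(X_j)=0\quad\text{a.s.} \tag{5.1}
$$
Write $\hat J=J_n(\hat\theta_n)$ and take $A=\{|x|\le M\}$. For each $M$ with $\Gamma_M$ positive definite we obtain
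$$
\hat J\succeq n\Gamma_M/2\quad\text{for all large }n,\ \text{a.s.} \tag{5.2}
$$
In particular, $R_n-L_n\to0$ almost surely. Neither (C1) nor (C2) has been used so far.

Fix $U>0$ and put $\theta_u=\hat\theta_n+\hat J^{-1/2}u$. For $A\subset\mathbb R^p$ let
$$
\Delta_n(A)=\sup_{|u|\le U}\Big\|\sum_{j\le n}1_A(X_j)\{b''(X_j\cdot\theta_u)-b''(X_j\cdot\hat\theta_n)\}\,\hat J^{-1/2}X_jX_j^\top\hat J^{-1/2}\Big\| .
$$
The function $u\mapsto\mathbb H_n(\hat\theta_n)-\mathbb H_n(\theta_u)$ vanishes at $0$ together with its gradient. On $\{|u|\le U\}$ its Hessian is within $\Delta_n(\mathbb R^p)$ of $I$. By Lemma 5.1 it suffices to show that $\Delta_n(\mathbb R^p)\to0$ for every $U$, in the required mode of convergence.

We have two bounds. First, (5.2) shows that $\sup_{|u|\le U}|\theta_u-\theta_0|\to0$. Hence (5.1) and (5.2) give
$$
\Delta_n(A)\to0\ \text{ a.s. whenever }\int_{x\in A}W_s\,d\nu<\infty\text{ for some }s>0. \tag{5.3}
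$$
Second, $\log b''$ is $\kappa$-Lipschitz, and the positive semidefinite matrices $b''(X_j\cdot\hat\theta_n)\hat J^{-1/2}X_jX_j^\top\hat J^{-1/2}$ sum to $I$. Therefore
$$
\Delta_n(A)\le\exp\Big(\kappa U\max_{j\le n:\,X_j\in A}|\hat J^{-1/2}X_j|\Big)-1. \tag{5.4}
$$

Under (C1), Lemma 5.3(ii) and (5.3) prove (a).

Under (C2), fix $\varepsilon>0$ and choose $M,\delta$ with $\tau(M,\delta)<\varepsilon^3$. By stationarity and the union bound,
$$
\limsup_nP\{\exists j\le n:\ X_j\in\mathcal C_\delta,\ X_j^\top\Gamma_M^{-1}X_j>\varepsilon^2n\}\le\tau(M,\delta)/\varepsilon^2<\varepsilon .
$$
Outside this event, (5.2) and (5.4) give $\Delta_n(\mathcal C_\delta)\le e^{\sqrt2\kappa U\varepsilon}-1$ for large $n$. By Lemma 5.3(i) and (5.3), $\Delta_n(\mathbb R^p\setminus\mathcal C_\delta)\to0$ almost surely. Since $\varepsilon$ is arbitrary, $\Delta_n(\mathbb R^p)=o_p(1)$. This proves (b). ∎

### 5.2. Proof of Theorem 3.2

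In both parts (C1) fails. Lemmas 5.3(iii) and 5.4 show that $\beta=\sup b''$ is finite and that $\gamma_b>0$. Lemma 5.4 also gives the last assertion of the theorem.

Fix $0<\gamma<\gamma_b$. Choose $m,\eta$ with $|L(mD_\eta)|>\gamma$, and take $K$ from Lemma 5.5. Let
$$
O_n=\{-\mathbb H_n\in\mathcal F,\ |L_n|>\gamma\}.
$$
By Lemma 5.1 this is an open subset of the sample space. It is invariant under permutations of $Z_1,\dots,Z_n$. In part (b) put $q=\min\{1,\tau/(2Km)\}>0$.

*Step 1: reduction to a density statement.* For $N\in\mathbb N$ define
$$
\mathcal U_N=\begin{cases}\{P\in\mathcal P(\nu):P(\bigcup_{n\ge N}O_n)>1-1/N\}&\text{in (a)},\\[2pt] \{P\in\mathcal P(\nu):P(O_n)>q-1/N\text{ for some }n\ge N\}&\text{in (b)}.\end{cases}
$$
These sets are open by the portmanteau theorem.

The set $\mathcal E(\nu)$ is a $G_\delta$. Indeed, take a countable family of bounded continuous cylinder functions whose span is dense in $L^2(P)$ for every $P$. By the mean ergodic theorem, $P$ is ergodic exactly when, for each function in this family, the variances of its ergodic averages have infimum zero. Each of these variances is continuous in $P$.

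The set $\mathcal E(\nu)$ is also dense. Given $P\in\mathcal P(\nu)$, concatenate independent copies of $(Z_1,\dots,Z_l)$ and shift the result by a uniform element of $\{0,\dots,l-1\}$. The resulting law is in $\mathcal E(\nu)$ and tends to $P$ as $l\to\infty$.

Suppose that every $\mathcal U_N$ is dense. Then $\mathcal E(\nu)\cap\bigcap_N\mathcal U_N$ is a dense $G_\delta$ by Baire's theorem. Its members satisfy $P(O_n\text{ infinitely often})=1$ in (a), and $\limsup_nP(O_n)\ge q$ in (b). For ergodic laws we showed that $R_n-L_n\to0$ almost surely. Intersecting over a sequence $\gamma\uparrow\gamma_b$ then proves the theorem.

It remains to fix $P\in\mathcal E(\nu)$ and $N,d\in\mathbb N$, and to find laws in $\mathcal U_N$ under which the distribution of $(Z_1,\dots,Z_d)$ is arbitrarily close in total variation to its distribution under $P$.

*Step 2: steering the score.* For a unit vector $v$, the function $v\cdot\psi(\cdot,\theta_0)$ has mean zero and is not almost surely zero. So it is below a negative constant on some bounded set of positive measure. On that set a negative bound persists when $v$ and $\theta_0$ are slightly perturbed.

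By compactness of the sphere, there are $c\in(0,1)$, $r_0\in(0,r]$, $M_0>0$ and finitely many sets $\Omega_i\subset\{|z|\le M_0\}$ with $\nu(\Omega_i)\ge c$, such that for each $w\in\mathbb R^p$ some index $i$ satisfies
$$
w\cdot\psi(z,\theta)\le-c|w|\qquad(z\in\Omega_i,\ |\theta-\theta_0|\le r_0).
$$
Let $i(w)$ be the least such index. Enlarge $M_0$ so that $\Gamma_{M_0}$ is positive definite. Put
$$
C_0=\sup\{|\psi(z,\theta)|:|z|\le M_0,\ |\theta-\theta_0|\le r_0\},\qquad C_1=C_0^2/c+C_0 .
$$

Given $w$ and $\theta^*$ with $|\theta^*-\theta_0|\le r_0$, a *steering step* draws $z$ from $\nu(\cdot\mid\Omega_{i(w)})$ and replaces $w$ by $w'=w+\psi(z,\theta^*)$. We have $|w'|^2\le|w|^2-2c|w|+C_0^2$. Thus $|w'|\le|w|-c/2$ if $|w|\ge C_0^2/c$, and $|w'|\le C_1$ otherwise. After $k$ steps started from $w_0$,
$$
|w_k|\le\max\{|w_0|-ck/2,\ C_1\}. \tag{5.5}
$$
The law of each point drawn is at most $\nu/c$ and is carried by $\{|z|\le M_0\}$.

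*Step 3: a truncated copy of $P$.* Let $\varepsilon\in(0,1/4)$ be so small that $2\varepsilon\beta M_0^2I\preceq\Gamma_{M_0}/4$. Write $\nu_M=\nu(\cdot\mid|x|\le M)$, and choose $M\ge M_0$ with
$$
\nu\{|x|>M\}\le\varepsilon,\qquad \Big|\int\psi(\cdot,\theta_0)\,d\nu_M\Big|\le c\varepsilon/16 .
$$
Next choose $\delta\le r_0/2$ such that, for $|x|\le M$ and $|\theta-\theta_0|\le2\delta$,
$$
|\psi(z,\theta)-\psi(z,\theta_0)|\le\frac{c\varepsilon}8,\qquad \frac45\le\frac{b''(x\cdot\theta)}{b''(x\cdot\theta_0)}\le\frac54 . \tag{5.6}
$$

Take a sample from $P$, and replace each $Z_j$ having $|X_j|>M$ by an independent draw from $\nu_M$. The resulting sequence $(\tilde Z_j)$ is stationary with marginal law $\nu_M$. It is ergodic, being a factor of the product of an ergodic sequence and an i.i.d. sequence.

Put $k=\lceil\varepsilon n\rceil$ and $n'=n-k-m$. Let $E_n$ be the event
$$
\Big|\sum_{j\le n'}\psi(\tilde Z_j,\theta_0)\Big|\le\frac{c\varepsilon n}8,\qquad \frac n2\Gamma_M\preceq\sum_{j\le n'}b''(\tilde X_j\cdot\theta_0)\tilde X_j\tilde X_j^\top\preceq\frac{5n}4\Gamma_M .
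$$
The matrix sum divided by $n$ tends to $(1-\varepsilon)\Gamma_M/\nu\{|x|\le M\}$, which lies between $\frac34\Gamma_M$ and $\Gamma_M$. The ergodic theorem therefore gives $P(E_n)\to1$.

*Step 4: a word of length $n$ in $O_n$.* Define
$$
A_n=\{z:\ x\in\mathcal C_\delta,\ \ x^\top\Gamma_M^{-1}x\ge Kn,\ \ mG(z)\le c\varepsilon n/8\}.
$$
Choose $n_0\ge\max\{N,(m+d)/\varepsilon\}$ so that the following hold for all $n\ge n_0$:

- $P(E_n)\ge1-\varepsilon$;
- Lemma 5.5 applies with $M$, $C_1$ and $\Gamma=\Gamma_M$;
- every $z\in A_n$ has $|x|>M$ and $|x|\ge|\eta|/\delta$.

For such $n$ we also have $k\le2\varepsilon n$. For $z\in A_n$ set
$$
\theta^*=\theta_0+(\eta-x\cdot\theta_0)\,x/|x|^2 .
$$
Then $x\cdot\theta^*=\eta$, and $|\theta^*-\theta_0|\le2\delta$ because $x\in\mathcal C_\delta$.

Form a random word of length $n$. It begins with $\tilde Z_1,\dots,\tilde Z_{n'}$ and continues with $m$ copies of $z$. It ends with the $k$ points produced by steering steps at $\theta^*$, started from
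$$
w_0=\sum_{j\le n'}\psi(\tilde Z_j,\theta^*)+m\psi(z,\theta^*).
$$

On $E_n$, (5.6) and the definition of $A_n$ give $|w_0|\le3c\varepsilon n/8\le ck/2$. By (5.5), the total score of the word at $\theta^*$ has norm at most $C_1$. The $n-m$ letters other than the copies of $z$ have regressors of norm at most $M$. Their information matrix at $\theta^*$ lies between
$$
\tfrac25n\Gamma_M\qquad\text{and}\qquad\tfrac{25}{16}n\Gamma_M+k\beta M_0^2I\preceq2n\Gamma_M .
$$
By Lemma 5.5, the word belongs to $O_n$ on the event $E_n$.

Repeat the word periodically and apply an independent uniform shift. Call the resulting stationary law $P_{n,z}$. The first $n$ observations are always a permutation of the word, so
$$
P_{n,z}(O_n)\ge1-\varepsilon. \tag{5.7}
$$
On $\{|x|>M\}$, the marginal law of $P_{n,z}$ is a point mass $m/n$ at $z$. On $\{|x|\le M\}$ it is at most
$$
\nu_M+(2\varepsilon/c)\nu\le(1+\rho)\nu,\qquad \rho=4\varepsilon/c .
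$$
The first $d$ observations fall inside the initial segment $\tilde Z_1,\dots,\tilde Z_{n'}$ except with probability at most $(k+m+d)/n\le3\varepsilon$. Their law is therefore within $(d+3)\varepsilon$ in total variation of their law under $P$.

*Step 5: choosing the large observation.* We construct a mixture $\bar P$ whose marginal law is at most $\nu$ on $\{|x|>M\}$.

In (a), let $n(z)=\lfloor x^\top\Gamma_M^{-1}x/K\rfloor$ and
$$
A^*=\{z:n(z)\ge n_0,\ z\in A_{n(z)}\}.
$$
Since (C1) fails, $\int_{x\in\mathcal C_\delta}n(z)\,d\nu=\infty$. If $x\in\mathcal C_\delta$ and $z\notin A^*$, then $n(z)\le n_0+8mG(z)/(c\varepsilon)$, and this bound is integrable. Hence there is a bounded set $B\subset A^*$ with
$$
m\le I_B:=\int_Bn(z)\,d\nu<\infty .
$$
Put
$$
\bar P=\frac1{I_B}\int_BP_{n(z),z}\;n(z)\,\nu(dz).
$$
Its marginal law on $\{|x|>M\}$ is $(m/I_B)1_B\nu\le\nu$. By (5.7), $\bar P(\bigcup_{n\ge N}O_n)\ge1-\varepsilon$.

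In (b), integrability of $G$ gives $n\,\nu\{mG>c\varepsilon n/8\}\to0$. Consequently
$$
\limsup_nn\,\nu(A_n)\ge\tau(M,\delta)/K\ge2qm .
$$
Choose $n\ge n_0$ with $n\nu(A_n)\ge qm$, and put
$$
\bar P=q\int P_{n,z}\,\nu(dz\mid A_n)+(1-q)\,\mathrm{Law}(\tilde Z).
$$
Its marginal law on $\{|x|>M\}$ is $(qm/n)\,\nu(\cdot\mid A_n)\le\nu$. By (5.7), $\bar P(O_n)\ge q(1-\varepsilon)$.

*Step 6: restoring the marginal law.* In both cases the marginal law $\mu$ of $\bar P$ satisfies $\mu\le(1+\rho)\nu$. So $\{(1+\rho)\nu-\mu\}/\rho$ is a probability measure. Let $P^\circ$ be the corresponding i.i.d. law. Then
$$
P'=\frac{\bar P+\rho P^\circ}{1+\rho}\in\mathcal P(\nu).
$$
The law of $(Z_1,\dots,Z_d)$ under $P'$ is within $(d+3)\varepsilon+\rho$ of its law under $P$. The constants $c$ and $q$ do not depend on $\varepsilon$. Hence $\rho\to0$ as $\varepsilon\to0$, and $P'\in\mathcal U_N$ for all small $\varepsilon$. This proves the density statement of Step 1. ∎

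### 5.3. Proofs of Propositions 3.3 and 4.1

For Proposition 3.3, note that $\omega_s\to0$ uniformly on compact sets as $s\downarrow0$. Condition (ii) therefore gives $\sup_jE\,\omega_s(X_j)\to0$. By Markov's inequality,
$$
\sup_{|\theta-\theta_0|\le s_n}\|J_n(\theta)-J_n(\theta_0)\|=o_p(n)\quad\text{whenever }s_n=o_p(1).
$$
Together with (iii) and Lemma 5.2, this shows that $\hat J\succeq\lambda_0nI/2$ with probability tending to one. It then shows that $\Delta_n(\mathbb R^p)=o_p(1)$. Lemmas 5.1 and 5.2 complete the proof. ∎

For Proposition 4.1, put $s_n=\Lambda n^{H-1}$. By (5.2), if $\Lambda$ is large, then all $\theta_u$ with $|u|\le U$ lie within $s_n$ of $\theta_0$, with probability as close to one as we wish. On this event, fix $\varepsilon>0$ and split the observations into three groups.

- Those with $|X_j|\le\varepsilon\sqrt n$ contribute at most $e^{C\varepsilon}-1$ to $\Delta_n$, by (5.2) and (5.4).
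- The expected number with $|X_j|>\varepsilon\sqrt n$ and $X_j\in\mathcal C_{2s_n}$ is $O\{n^HP(|X|>\varepsilon\sqrt n)\}=o(1)$.
- The others satisfy $|X_j\cdot\theta_u|\ge|X_j\cdot\theta_0|/2$. They contribute at most $Cn^{-1}\sum_j|X_j|^2e^{-|X_j\cdot\theta_0|/2}1\{|X_j|>\varepsilon\sqrt n\}$, whose mean tends to zero by (4.1).

Thus $\Delta_n(\mathbb R^p)=o_p(1)$, and $R_n=o_p(1)$.

For independent data, the score has finite variance by (4.1), so $\nabla\mathbb H_n(\theta_0)=O_p(\sqrt n)$. The proof of (5.2) gives the same lower bound for $J_n$ along the segment from $\theta_0$ to $\hat\theta_n$. Hence $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. Finally, $E|X|<\infty$ gives $P(|X|>t)=o(1/t)$. ∎

### 5.4. Proof of Theorem 3.5

(a) By Lemma 5.3(ii) and (5.1), $J_{S,n}/n$ converges almost surely to a positive definite matrix, uniformly on shrinking neighborhoods of $\theta_S$. The penalty in QBIC is therefore $|S|\log n+O(1)$. Put $\Sigma_n=\sum_{j\le n}\psi_S(Z_j)$, which is $o(n)$ almost surely. Taylor's formula gives, for large $n$,
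$$
0\le\mathbb H_{S,n}(\hat\theta_{S,n})-\mathbb H_{S,n}(\theta_S)\le C|\Sigma_n|^2/n .
$$
Thus $\mathrm{QBIC}(S)/n\to-2h_S$, which eliminates every $S$ with $h_S<h_{S_0}$.

Let $S$ be overfitted. By strict concavity, $\theta_S$ is $\theta_{S_0}$ padded with zeros. Hence
$$
\mathrm{QBIC}(S)-\mathrm{QBIC}(S_0)\ge\log n-2C|\Sigma_n|^2/n-O(1).
$$
Rio's inequality [17] states that $|\mathrm{Cov}(\xi,\zeta)|\le2\int_0^{2\alpha}Q_\xi Q_\zeta\,du$. Here $\alpha$ is the mixing coefficient between $\sigma(\xi)$ and $\sigma(\zeta)$, and $Q_\xi,Q_\zeta$ are the upper quantile functions of $|\xi|,|\zeta|$. Applying it to each coordinate gives
$$
E|\Sigma_n|^2\le8pn\sum_{k=0}^n\int_0^{\alpha(k)}Q_S^2\,du=o(n\log n).
$$
Markov's inequality proves (a).

(b) We use a bounded variant of the infinite-server construction of long memory (Cox [4]).

*The process.* For $i\ge1$ put
$$
q_i=2^{-i-7}\{a(2^i)-a(2^{i+1})\},\qquad\text{so that}\qquad\sum_{i\ge l}2^iq_i=a(2^l)/128 .
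$$
Declare each interval of $2^i$ consecutive integers *present* with probability $q_i$, independently. All singletons are present. Give the intervals independent fair signs. Let $X_j$ be the sign of the longest present interval containing $j$, with ties resolved by the latest starting point. Let $Y_j=y_0+e_j$, where the $e_j$ are further independent fair signs and $y_0$ is a constant chosen below.

This process is bounded, stationary and ergodic. A present interval spans a given gap of length $k$ with probability at most $a(k)/128$. Deleting all such intervals makes past and future independent. Hence $\alpha(k)\le3a(k)/128\le a(k)$.

Take $b(t)=t^2/2$ and the models $\emptyset$ and $\{1\}$. Since $E[X_jY_j]=0$, we have $S_0=\emptyset$. On an event of probability tending to one, QBIC selects the wrong model whenever
$$
\Big(\sum_{j\le n}X_jY_j\Big)^2>n\log n. \tag{5.8}
$$

*Growth of a truncated variance.* Let $v(t)=\sum_iq_i\min(4^i,t^2)$. Interchanging sums gives
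$$
\frac1{128}\sum_{l=1}^{k}2^la(2^l)\le2v(2^k)+2\sum_{i>k}2^{k-i}v(2^i).
$$
If $v(t)=o(\log t)$, the right side would be $o(k)$, contrary to the hypothesis on $a$. So there is $c_0>0$ such that $v(\sqrt n)\ge4c_0\log n$ for infinitely many $n$. Consider only large $n$ of this kind, and put $t^2=c_0n\log n$.

*Large sums.* Let $B_n$ be the sum of $\min(|I|^2,t^2)$ over the present intervals $I\subset[1,n]$ with $|I|\ge2$. Since $\sum_{2^i>n/2}q_i=o(1/n)$,
$$
EB_n\ge nv(t)/2-o(t^2)\ge t^2 .
$$
Also $\mathrm{Var}\,B_n\le t^2EB_n$. The Paley–Zygmund inequality gives $P(B_n\ge EB_n/2)\ge1/8$.

Call $I$ *covered* if at least half of its points lie in other present intervals of length at least $2$. Given that $I$ is present, this has probability at most $1/64$, by Markov's inequality. So covered intervals contribute more than $EB_n/4$ to $B_n$ with probability at most $1/16$.

Let $N_I$ be the number of $j\le n$ at which $I$ determines $X_j$. An uncovered present interval $I\subset[1,n]$ with $|I|\ge2$ has $N_I\ge|I|/2$. Therefore $\sum_IN_I^2\ge t^2/16$ with probability at least $1/16$.

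Given the intervals, $\sum_{j\le n}X_j$ is a sum of independent signs with weights $N_I$. Its fourth moment is at most three times its squared variance. A second use of the Paley–Zygmund inequality gives
$$
P\Big\{\Big(\sum_{j\le n}X_j\Big)^2\ge t^2/32\Big\}\ge\frac1{16}\cdot\frac1{12}.
$$
Choose $y_0^2=128/c_0$. Since $\sum_{j\le n}e_jX_j=O_p(\sqrt n)$, the probability of (5.8) has upper limit at least $1/192$. ∎

## 6. Supplementary material

### 6.1. Proof of Lemma 5.1

The invariance follows by a change of variables, and $L(|u|^2/2)=0$ is the Gaussian integral.

On every sphere centered at $u_f$, the minimum of $f$ exceeds $f(u_f)$. By convexity and locally uniform convergence, $f_k$ has minimizers for large $k$, and they converge to $u_f$. The Hessians at these points converge to $\nabla^2f(u_f)$. Convexity also gives $c>0$ such that $f_k(u)-f_k(u_f)\ge c|u-u_f|$ for $|u-u_f|\ge1$ and large $k$. Dominated convergence applies to the integrals. ∎

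### 6.2. Proof of Lemma 5.2

Concave functions that converge to finite limits on a dense subset of an open convex set converge locally uniformly on that set [18, Theorem 10.8]. By passing to subsequences, it suffices to treat a sample path on which $n^{-1}\{\mathbb H_n-\mathbb H_n(\theta_0)\}$ converges uniformly near $\theta_0$.

For each small $s>0$ there is $c>0$ such that, for large $n$,
$$
\mathbb H_n(\theta)-\mathbb H_n(\theta_0)\le-2cn|\theta-\theta_0|/s\qquad(|\theta-\theta_0|\ge s).
$$
This holds on the sphere by uniform convergence, and outside it by concavity. It proves the assertions about $\hat\theta_n$.

On a fixed smaller ball, $\mathbb H_n-\mathbb H_n(\theta_0)\ge-cn$ for large $n$. Hence the probability measure $\Pi_n(d\theta)\propto e^{\mathbb H_n(\theta)}d\theta$ on $\mathbb R^p$ concentrates at $\theta_0$. Extending $\varpi$ by zero, we obtain
$$
R_n-L_n=\log\int\varpi\,d\Pi_n-\log\varpi(\hat\theta_n)\to0. \qquad∎
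$$

### 6.3. Proof of Lemma 5.3

Take a cube centered at $\theta_0$, with half-side $2r$, on which Assumption 2.3(i) holds. The function $f=\ell(z,\cdot)-\ell(z,\theta_0)$ is concave and vanishes at the center. Let $F(z)$ be the largest value of $|f|$ at a vertex; then $F$ is integrable.

Concavity gives $f\ge-F$ on the cube, and $f(\theta)\le-f(2\theta_0-\theta)\le F$. It follows that $G\le2F/r$. We may now differentiate under the integral, which gives $\int\psi(\cdot,\theta_0)\,d\nu=0$. The function $\mathbb H_0$ is strictly concave, by $b''>0$ and Assumption 2.3(ii).

Let $I_x=[x\cdot\theta_0-r|x|,\ x\cdot\theta_0+r|x|]$. Comparing $\psi$ at the points $\theta_0\pm rx/|x|$ gives $|x|\int_{I_x}b''\le2G(z)$. Consequently,
$$
b''\ge h\text{ on a subinterval of }I_x\text{ of length }s|x|\quad\Longrightarrow\quad h|x|^2\le2G(z)/s. \tag{6.1}
$$

(i) Put $s=\min(\delta,r)/4$. Let $x\notin\mathcal C_\delta$ with $|x|\ge2T/\delta$, and let $t=x\cdot\theta$ with $|\theta-\theta_0|\le s$. The interval $[t-s|x|,t+s|x|]$ lies in $I_x$ and in one of the two tails where $b''$ is monotone. On one half of it, $b''\ge b''(t)$. By (6.1), $W_s(x)\le2G(z)/s$. Since $W_s$ is bounded on bounded sets, (i) follows.

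(ii) Call a tail *rising* if $b''(t)$ is nondecreasing in $|t|$ on it. Outside the rising tails, $b''\le\beta_0:=\max_{[-T,T]}b''$. For $x\in\mathcal C_{r/4}$, the interval $I_x$ contains $[-3r|x|/4,\,3r|x|/4]$. Hence (6.1) gives
$$
b''(t)|x|^2\le8G(z)/r\qquad\text{if $t$ is in a rising tail and }|t|\le r|x|/2. \tag{6.2}
$$
Thus $W_{r/4}\le\beta_0|x|^2+8G/r$ on $\mathcal C_{r/4}$. We may take $\delta\le r/4$ in (C1), so this bound and (i) prove (ii).

(iii) Suppose that some tail is rising. Applying (6.2) at its endpoint $t=\pm T$ gives $|x|^2\le CG(z)$ for all large $x\in\mathcal C_{r/4}$, so (C1) holds. Therefore, if (C1) fails, no tail is rising. Then $b''\le\beta_0$, and $b''$ is not constant. ∎

### 6.4. Proof of Lemma 5.4

For fixed $\eta$, the one-dimensional Laplace expansion gives
$$
L(mD_\eta)=\frac{5b'''(\eta)^2-3b''(\eta)b''''(\eta)}{24\,m\,b''(\eta)^3}+o(1/m)\qquad(m\to\infty).
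$$
If $\gamma_b=0$, the numerator vanishes identically. An argument of this kind appears in Daniels' study [6] of exact saddlepoint approximations. The function $g=(b'')^{-2/3}$ satisfies
$$
g''=\tfrac29(b'')^{-8/3}\{5(b''')^2-3b''b''''\}=0 .
$$
A positive affine function on $\mathbb R$ is constant, so $b''$ is constant.

In the logistic case, put $\mu=b'(\eta)$. Since $\int e^{\mu t}(1+e^t)^{-1}dt=\pi/\sin\pi\mu$,
$$
L(D_\eta)=b(\eta)-\mu\eta+\log\frac\pi{\sin\pi\mu}+\frac12\log\frac{\mu(1-\mu)}{2\pi}.
$$
As $\eta\to-\infty$, this equals $\frac12\log(1/\mu)+O(1)$ and tends to infinity. ∎

### 6.5. Proof of Lemma 5.5

For $s\ge0$ let
$$
g_s(u)=mD_\eta(u_1)+\tfrac12(su_1^2+u_2^2+\dots+u_p^2).
$$
Then $g_s\in\mathcal F$ and $L(g_0)=L(mD_\eta)$. By Lemma 5.1 we can choose $K$ so that $|L(g_s)|>\gamma$ for all $s\in[0,2/K]$.

Suppose that the assertion fails along a sequence of samples with $n\to\infty$. Let $V$ be the matrix sum in the statement, and put $a^2=x^\top V^{-1}x\ge K/2$. Along a subsequence, $a^{-2}\to s\in[0,2/K]$.

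Let $O$ be an orthogonal matrix with first column $V^{-1/2}x/a$, and put $B=V^{-1/2}O\,\mathrm{diag}(1/a,1,\dots,1)$. Then
$$
B^\top x=e_1,\qquad B^\top VB=\mathrm{diag}(a^{-2},1,\dots,1),\qquad\|B\|=O(n^{-1/2}).
$$
The convex function $f_n(u)=\mathbb H_n(\theta^*)-\mathbb H_n(\theta^*+Bu)$ satisfies $f_n(0)=0$ and $|\nabla f_n(0)|\le C_1\|B\|\to0$. Its Hessian is
$$
m\,b''(\eta+u_1)\,e_1e_1^\top+B^\top V(u)B,
$$
where $V(u)$ is the matrix sum evaluated at $\theta^*+Bu$. Since $\log b''$ is $\kappa$-Lipschitz,
$$
e^{-\kappa M\|B\||u|}V\preceq V(u)\preceq e^{\kappa M\|B\||u|}V .
$$
Hence $f_n\to g_s$ in $C^2$ on compact sets. By Lemma 5.1, $-\mathbb H_n\in\mathcal F$ for large $n$, and $|L_n|=|L(f_n)|\to|L(g_s)|>\gamma$. This is a contradiction. ∎
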